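# Nonparametric Individual Welfare Analysis: Concavity, Corner Solutions, and Confidence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the welfare loss of one consumer when utility over $K$ goods is quasilinear, smooth and strongly concave on a compact box, but otherwise unknown. Taste shocks are additive and independent of prices. We show that the utility function minimizes a convex criterion that does not involve the taste distribution. Continuous price variation on an arbitrarily small box therefore identifies individual welfare along paths of observed bundles, for every taste distribution and in the presence of corner solutions. Identification extends to income effects that enter through an unknown separable utility of the numéraire, provided numéraire consumption has connected support. In the quasilinear model, suppose that utility has $s+2$ derivatives and the price density has $s$, with $s\ge 2K$ and known bounds. We construct confidence bounds that are valid in finite samples for every taste distribution. When tastes have a positive continuous density, their length is of order $n^{-1/2}$ for one good, $(\log n/n)^{1/2}$ for two, and $n^{-(s+1)/(2s+K)}$ for more. These orders cannot be improved, even if the taste distribution is known.

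## 1 Introduction

A price increase does not hurt all consumers equally, and one may want to know what it costs a particular person. Feng and Lee (2024) address this question in the random quasilinear utility model of Brown and Calsamiglia (2007). Given a consumer's current bundle and a hypothetical price change, they bound her loss with prescribed confidence. Their method requires that utility be known up to finitely many parameters and that every good be consumed. This paper asks whether the question can be answered without a functional form, and how precisely.

We keep the model in which a consumer maximizes $Y_0+U(Y)+W'Y$ and her taste vector $W$ is independent of prices. We let $U$ be any twice continuously differentiable function with negative definite Hessian on a compact box. The difficulty is that a cross section shows each consumer only once. With one good, consumers keep their ranks as the price moves, so quantiles trace individuals. With several goods, many individual responses produce the same movement of the distribution. At a corner solution, moreover, the first-order conditions do not reveal $W$, so there is no residual whose independence could be tested.

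Our first result removes both difficulties. We exhibit an observable convex criterion whose excess value at a candidate utility function measures the distance between its Hessian and the true one. It follows that the Hessian of $U$ is identified throughout the region of observed bundles. Prices need a density only on an arbitrarily small box, and nothing is assumed about the distribution of $W$. When $W$ has full support, this identifies the loss from every price change for every consumer with an interior bundle. A second step identifies the model $F(Y_0)+U(Y)+W'Y$ with both $F$ and $U$ unknown, when numéraire consumption has connected support.

Our second result concerns inference in the quasilinear model, over known smoothness classes for $U$ and the price density. Like Feng and Lee, we optimize the welfare loss over a confidence set obtained by inverting tests. The bounds have finite-sample coverage for every taste distribution. If the taste density is bounded below on a sufficiently large bounded set, they shrink at the rates given in the abstract. A matching lower bound shows that, in terms of rates, ignorance of the taste distribution then costs nothing. With one good the functional form can be dropped at no cost in rate, and with two goods it costs a factor $\sqrt{\log n}$.

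Two literatures are closest to this paper. The first concerns identification. Brown and Matzkin (1998) introduced nonparametric demand with additive tastes, and Matzkin (2008, 2015) developed identification and estimation for the associated simultaneous equations. Berry and Haile (2018) identify a more general index model either from large support or, with small support, from conditions on the error density. These arguments use an invertible system, which excludes corners. We show that utility maximization makes large support, density conditions and invertibility all unnecessary. Chernozhukov et al. (2021) also exploit convexity, but take the taste distribution as given. Allen and Rehbeck (2019) identify average welfare without specifying that distribution, and Hausman and Newey (2016) bound average welfare under general heterogeneity. The classical treatments of corners, by Wales and Woodland (1983) and Lee and Pitt (1986), use parametric likelihoods.

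The second literature concerns rates. With one good the model is a transformation model, for which root-$n$ estimation is due to Horowitz (1996) and Chen (2002). Our three rates also arise in the mean-square estimation of optimal transport maps (Hütter and Rigollet, 2021; Manole et al., 2023). The latter paper gives pointwise results on the torus in dimension three and higher. In that literature both marginal distributions are known or sampled, whereas our taste distribution is neither. To our knowledge, the results below are new for $K\ge2$.

Several ingredients are borrowed. Integration by parts is used as in Stoker (1986) and Hyvärinen (2005). A linear functional minus a log-determinant of a Hessian appears in Donaldson's (2002) work on toric geometry. The observability of certain averages of Slutsky matrices underlies Dette et al. (2016) and Maes and Malhotra (2024). Our second test combines a sieve Riesz representer (Shen, 1997) with sample splitting, and the lower bound is a two-point argument as in Low (1997).

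Section 2 presents the model and the identification results. Section 3 constructs the confidence bounds and gives their coverage and length. Section 4 concludes, and the Appendix contains all proofs.

## 2 Individual-Level Welfare without a Functional Form

A *box* is a product of nondegenerate compact intervals. Consumption of the $K$ goods lies in a known box $\mathcal Y=\prod_k[\underline y_k,\bar y_k]\subset\mathbb R^K_+$. The bounds may or may not bind, and $\underline y_k=0$ allows zero consumption. Let $\mathcal U$ be the set of $V\in C^2(\mathcal Y)$ with $\nabla^2V$ negative definite on $\mathcal Y$.

A consumer with taste $W\in\mathbb R^K$ maximizes $Y_0+U(Y)+W'Y$ subject to $Y\in\mathcal Y$ and $Y_0+P'Y=I$. Income is large enough that $Y_0>0$. Her demand is
$$
Y=D_U(P-W),\qquad D_U(x):=\arg\max_{y\in\mathcal Y}\{U(y)-x'y\}. \tag{2.1}
$$
Write $v_U(x)$ for the maximum value in (2.1), and $\nu$ for the distribution of $W$.

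Fix a consumer whose current bundle $y^0$ is in the interior of $\mathcal Y$, and a price change $\Delta\neq0$. Her current price net of taste is $\nabla U(y^0)$. Her new bundle and her welfare loss are therefore
$$
y^1(U):=D_U(\nabla U(y^0)+\Delta),\qquad 
\mathrm{WL}(U):=v_U(\nabla U(y^0))-v_U(\nabla U(y^0)+\Delta). \tag{2.2}
$$
Neither changes when an affine function is added to $U$. For $U(y)=\sum_k\theta_k\log y_k$ and interior solutions, (2.2) is the loss $\sum_k\theta_k\log(1+\Delta_ky^0_k/\theta_k)$ studied by Feng and Lee.

**Assumption 1.** i) $U\in\mathcal U$, and $W$ is independent of $P$. ii) On some box $B$, the distribution of $P$ has a Lebesgue density $\pi>0$.

The distribution $\nu$ may be discrete or singular, and need not have any moments.

### 2.1 A Convex Criterion

Let $J(y):=\{k:\underline y_k<y_k<\bar y_k\}$ be the set of goods that are not at a corner. For a matrix $M$, let $M_J$ be its $J\times J$ block. Let $M^{[J]}$ be the $K\times K$ matrix equal to $(M_J)^{-1}$ on that block and to zero elsewhere. For matrices evaluated at $y$, we always take $J=J(y)$. An empty determinant equals one. Define
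$$
S_V(y):=(-\nabla^2V(y))^{[J]}.
$$
Thus $-S_U(Y)$ is the consumer's substitution matrix.

Let $r:=1/\pi$ on $B$ and $r:=0$ elsewhere. Choose $\kappa\in C^1(B)$ that is positive inside $B$, vanishes on its boundary, and integrates to one. Extend it by zero, and write $\mathbb E_\kappa[Z]:=\mathbb E[r(P)\kappa(P)Z]$.

**Lemma 2.1.** *Under Assumption 1, for every $\chi\in C^2(\mathcal Y)$,*
$$
\mathbb E\big[r(P)\nabla\kappa(P)'\nabla\chi(Y)\big]=\mathbb E_\kappa\operatorname{tr}\big[S_U(Y)\nabla^2\chi(Y)\big]. \tag{2.3}
$$

The left side is observable. So, although substitution matrices are not observed, their average inner product with any Hessian is. The key fact is that the inverse substitution matrix is itself a Hessian. This suggests the criterion
$$
Q(V):=-\mathbb E\Big[r(P)\Big\{\nabla\kappa(P)'\nabla V(Y)+\kappa(P)\log\det\big(-\nabla^2V(Y)\big)_J\Big\}\Big]. \tag{2.4}
$$
It depends only on the distribution of $(Y,P)$.

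Define the *observed region* $\mathcal O$ as the support of the measure $G\mapsto\Pr(Y\in G\cap\operatorname{int}\mathcal Y,\ P\in B)$.

**Theorem 2.1.** *Let Assumption 1 hold.*

*i) $Q$ is convex on $\mathcal U$. If $a_1,\dots,a_{|J|}$ are the eigenvalues of $(\nabla^2U(Y)_J)^{-1}\nabla^2V(Y)_J$, then*
$$
Q(V)-Q(U)=\mathbb E_\kappa\sum_{j}(a_j-1-\log a_j)\ \ge0. \tag{2.5}
$$

*ii) Every minimizer $V$ of $Q$ satisfies $\nabla^2V=\nabla^2U$ on $\mathcal O$. The minimizers include every $V\in\mathcal U$ that generates the distribution of $(Y,P)$ with some taste vector independent of $P$.*

*iii) If $y^0$ and $y^1(U)$ are joined by a Lipschitz curve in $\mathcal O$, then $y^1(V)=y^1(U)$ and $\mathrm{WL}(V)=\mathrm{WL}(U)$ for every minimizer $V$.*

*iv) If $\nu$ has full support, then $\mathcal O=\mathcal Y$, and $U$ is identified up to an affine function.*

Part iii) does not require the new prices to have been observed. It is enough that other consumers, with other tastes, choose the bundles along the curve.

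We give an example, and then a counterexample that shows the role of utility maximization.

**Example 2.1.** Let $U(y)=\sum_k\theta_kg_k(y_k)$ with $\theta_k>0$ and known $g_k\in C^2$, $g_k''<0$. Minimizing (2.4) gives
$$
\theta_k=\frac{\mathbb E_\kappa 1\{k\in J(Y)\}}{-\mathbb E[r(P)\,\partial_k\kappa(P)\,g_k'(Y_k)]}.
$$
This is a moment equation that is valid with corner solutions, a case left open in Remark 2.1 of Feng and Lee.

**Example 2.2.** Let $K\ge2$, let $U(y)=-|y|^2/2$, and let $P$ be supported on $B$. Take a ball $\Omega\subset\operatorname{int}\mathcal Y$, and let $\nu$ have a smooth positive density that is constant on $B+\Omega$. Given $P$, the density of $Y$ is then constant on $\Omega$.

Let $\phi$ rotate points about the center of $\Omega$, in a fixed coordinate plane, through a small angle that depends smoothly on the radius and vanishes outside $\Omega$. Since $\phi$ preserves volume, the demand function $\phi\circ D_U$ generates the same data as $D_U$. On the interior it is invertible and downward sloping, yet it implies different individual responses. By Theorem 2.1, no utility function in $\mathcal U$ generates it.

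*Remark 2.1 (Endogenous prices).* Suppose that $P=\Pi(Z)+\eta$, where $\mathbb E\eta=0$ and $(W,\eta)$ is independent of an instrument $Z$. Then $Y=D_U(\Pi(Z)-(W-\eta))$. If $\Pi(Z)=\mathbb E[P\mid Z]$ has a positive density on some box, Theorem 2.1 applies with $\Pi(Z)$ in place of $P$. No completeness condition is needed.

*Remark 2.2 (Misspecification).* Suppose that each consumer has her own utility function in $\mathcal U$, drawn independently of $P$, with Hessian eigenvalues uniformly bounded and bounded away from zero. The proof of (2.3) applies consumer by consumer. Up to a constant, $Q(V)$ then equals the right side of (2.5), computed with each consumer's own Hessian. A minimizer of $Q$ is thus a best approximation to individual substitution behavior under this loss, which is Stein's loss for covariance matrices.

### 2.2 Income Effects

Now let utility be
$$
F(Y_0)+U(Y)+W'Y, \tag{2.6}
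$$
where $U\in\mathcal U$ and $F\in C^2(0,\infty)$ are unknown, $F'>0$ and $F''\le0$. Suppose that $(P,I)$ is observed and independent of $W$. Suppose also that it has a positive density on a box $B'\subset(0,\infty)^{K+1}$ on which $I>p'y$ for all $y\in\mathcal Y$.

Define $\mathcal O$ as before, using the event $(P,I)\in B'$. Let $\mathcal T$ be the support of $Y_0$ on the event $\{J(Y)\ne\emptyset,\ (P,I)\in B'\}$.

**Theorem 2.2.** *In this model, suppose that $\mathcal T$ is a nonempty interval. If $(\tilde F,\tilde U,\tilde\nu)$ belongs to the model and generates the same distribution of $(Y,P,I)$, then for some $c>0$,*
$$
\tilde F'=cF'\ \text{ on }\mathcal T,\qquad \nabla^2\tilde U=c\,\nabla^2U\ \text{ on }\mathcal O .
$$
*If $\nu$ has full support, then $\mathcal T$ is an interval and $\mathcal O=\mathcal Y$. In that case, any consumer who chooses a bundle in $\mathcal T\times\operatorname{int}\mathcal Y$ at known prices has identified preferences over $\mathcal T\times\mathcal Y$.*

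Local maxima of concave functions are global. Hence her compensating and equivalent variations are identified whenever her numéraire consumption at the relevant budgets is interior to $\mathcal T$.

## 3 A Confidence Set for the Nonparametric Model

We return to the quasilinear model. For a function on a box, let $\|\cdot\|_{(j)}$ be the largest supremum norm of its weak partial derivatives of order at most $j$. For an integer $s\ge2K$ and a constant $L\ge1$, let
$$
\Theta:=\Big\{(\tilde U,\tilde r):\ \|\tilde U\|_{(s+2)}\le L,\ -\nabla^2\tilde U\succeq L^{-1}I_K\text{ on }\mathcal Y;\quad \|\tilde r\|_{(s)}\le L,\ \tilde r\ge L^{-1}\text{ on }B\Big\}.
$$
Functions of price are set to zero outside $B$.

**Assumption 2.** We observe $2n$ i.i.d. copies of $(Y,P)$. The unknown $\theta:=(U,r)$ lies in $\Theta$, where $s$, $L$ and $B$ are known.

We split the sample into halves, and write $\mathbb E_1$ and $\mathbb E_2$ for the two sample averages.

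### 3.1 Moment Equations

Let $d:=\lceil n^{1/(2s)}\rceil+s+2$. Let $\mathcal F$ be the space of pairs $f=(\chi,g)$ of polynomials of degree less than $d$, with $\chi$ on $\mathcal Y$ and $g$ on $B$, such that $\int_{\mathcal Y}\chi=0$ and $\int_{\mathcal Y}\nabla\chi=0$.

Let $\sigma$ be the sum of the Lebesgue measures on all faces of $\mathcal Y$, including its interior, with unit mass at each vertex. Equip $\mathcal F$ with the Hilbert norm
$$
\|f\|^2:=\int|(\nabla^2\chi)_J|^2d\sigma+\int_Bg^2 ,
$$
where $|\cdot|$ is the Euclidean or Frobenius norm. For $\tilde\theta=(\tilde U,\tilde r)$, define
$$
\begin{aligned}
\xi_{\tilde U}(\chi)&:=\kappa(P)\operatorname{tr}[S_{\tilde U}(Y)\nabla^2\chi(Y)]-\nabla\kappa(P)'\nabla\chi(Y),\\
m(\tilde\theta;f)&:=\tilde r(P)\{\xi_{\tilde U}(\chi)+g(P)\}-\int_Bg .
\end{aligned}
$$

**Lemma 3.1.** *Under Assumptions 1 and 2, $\mathbb E\,m(\theta;f)=0$ and $\mathbb E\,m(\theta;f)^2\le C_0\|f\|^2$ for all $f\in\mathcal F$. The constant $C_0$ can be computed from $L$, $\mathcal Y$, $B$ and $\kappa$, and does not depend on $\nu$.*

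### 3.2 Intersecting Two Tests

The first test uses all moments at once:
$$
T(\tilde\theta):=\sup_{f\in\mathcal F,\ \|f\|\le1}|\mathbb E_1m(\tilde\theta;f)|.
$$
Let $\bar\theta=(\bar U,\bar r)$ be a measurable minimizer of $T$ over $\Theta$. One exists because $\Theta$ is compact in $C^2(\mathcal Y)\times C(B)$ and $T$ is continuous.

The second test uses one moment, chosen for the consumer in question. The derivative of $\mathrm{WL}$ at $U$ in a direction $\psi$ is $\ell_{y^1(U)}(\psi)$, where
$$
\ell_z(\psi):=\int_0^1\big[\nabla\psi(y^0)-\nabla\psi(y^0+t(z-y^0))\big]'(z-y^0)\,dt. \tag{3.1}
$$
We smooth this functional. Let $k(y,u)$ be the reproducing kernel of the polynomials of degree at most $s$ in $L^2(\mathcal Y)$. For $0<h\le1$, set
$$
A_hv(y):=\int_{\mathcal Y}k(y,u)\,v(y+h(u-y))\,du .
$$
Let $\hat\ell(\psi)$ be (3.1) with $z=y^1(\bar U)$ and with $\nabla\psi$ replaced by $A_h\nabla\psi$, where $h=n^{-1/(2s+K)}$.

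The derivative of $m(\tilde\theta;f)$ in a direction $\delta=(\psi,\rho)$ is
$$
b_{\tilde\theta}(\delta,f):=\tilde r\kappa\operatorname{tr}[S_{\tilde U}\nabla^2\psi\,S_{\tilde U}\nabla^2\chi]+\rho\{\xi_{\tilde U}(\chi)+g\}.
$$
Let $\hat f\in\mathcal F$ solve the square linear system
$$
\mathbb E_1b_{\bar\theta}(\delta,\hat f)=\hat\ell(\psi)\quad\text{for all }\delta=(\psi,\rho)\in\mathcal F, \tag{3.2}
$$
and put $\hat f=0$ if the system is singular. To first order, the moment at $\hat f$ moves one for one with the welfare loss and does not respond to errors in the price density.

With $c_\alpha:=(2C_0/\alpha)^{1/2}$, define
$$
CS(1-\alpha):=\Big\{\tilde\theta\in\Theta:\ T(\tilde\theta)\le c_\alpha\sqrt{\tfrac{\dim\mathcal F}{n}},\quad |\mathbb E_2m(\tilde\theta;\hat f)|\le c_\alpha\tfrac{\|\hat f\|}{\sqrt n}\Big\}. \tag{3.3}
$$
Let $CI(1-\alpha)$ be the interval between the minimum and the maximum of $\mathrm{WL}(\tilde U)$ over this set. If the set is empty, the interval is empty and has length zero.

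### 3.3 Coverage and Length

The next assumption is used only for the rate.

**Assumption 3.** For some $c_0>0$, $\nu$ is at least $c_0$ times Lebesgue measure on $B+[-L-1,L+1]^K$.

It holds whenever $W$ has a positive continuous density. It implies that every face of $\mathcal Y$ is chosen with positive probability. The procedure does not use $c_0$. Define
$$
\tau_n:=\begin{cases}n^{-1/2},&K=1,\\ (\log n/n)^{1/2},&K=2,\\ n^{-(s+1)/(2s+K)},&K\ge3.\end{cases}
$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold.*

*i) For every $n$ and every $\nu$, $\Pr\big(\mathrm{WL}(U)\in CI(1-\alpha)\big)\ge1-\alpha$.*

*ii) If $y^0$ and $y^1(U)$ are joined by a Lipschitz curve in $\mathcal O$, the length of $CI(1-\alpha)$ tends to zero in probability.*

*iii) Under Assumption 3, for every $\beta>0$ there is a constant $C$ such that, for all $n\ge2$,*
$$
\Pr\big(\text{length of }CI(1-\alpha)\le C\tau_n\big)\ge1-\beta .
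$$
*The constant is uniform over $\theta\in\Theta$ and over all $\nu$ with the same $c_0$.*

The rate in iii) is the best possible.

**Theorem 3.2.** *Let $P$ be uniform on $B$ and let $W$ be standard normal, with both distributions known. Let $U_0(y)=-|y|^2/2$, let $L$ be sufficiently large, and fix $\alpha<1/2$ and $\beta>0$. There is $c>0$ such that the following holds for all large $n$. Any interval that covers $\mathrm{WL}(U)$ with probability at least $1-\alpha$ whenever $(U,r)\in\Theta$ has, under $U_0$, length at least $c\tau_n$ with probability at least $1-2\alpha-\beta$.*

*Remark 3.1.* Under Assumptions 1–3, equation (A.10) below also shows that the point estimator $\mathrm{WL}(\bar U)-\mathbb E_2m(\bar\theta;\hat f)$ has error $O_p(\tau_n)$.

*Remark 3.2.* The critical values come from Chebyshev's inequality, so the bounds are optimal in order but conservative in their constants. Also, although $Q$ is convex, the set (3.3) need not be. We do not claim a fast algorithm for the endpoints.

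## 4 Conclusion

In the additive-taste model, individual welfare analysis does not need a parametric utility function. Concavity and independence identify substitution patterns throughout the observed region, whatever the taste distribution and whether or not corners occur. Under smoothness, they also yield finite-sample confidence bounds, which are rate-optimal when tastes are sufficiently dispersed.

We have not determined the optimal rate without Assumption 3 or for $s<2K$. Inference in model (2.6), and identification for every taste distribution when the numéraire enters nonseparably, also remain open.

## Appendix A: Proofs

Below, $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proofs of Lemma 2.1 and Theorem 2.1

Suppose that $y$ and $\tilde y$ maximize smooth functions $\Phi_1$ and $\Phi_2$ over $\mathcal Y$, and that $-\nabla^2\Phi_1\succeq cI_K$. Adding the inequalities $\nabla\Phi_1(y)'(\tilde y-y)\le0$ and $\nabla\Phi_2(\tilde y)'(y-\tilde y)\le0$ gives
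$$
|y-\tilde y|\le c^{-1}\sup_{\mathcal Y}|\nabla\Phi_1-\nabla\Phi_2|. \tag{A.1}
$$

**Lemma A.1.** *Let $t$ range over a box. Suppose that $\nabla_y\Phi(y,t)$ is continuously differentiable in $(y,t)$ and that $\nabla_y^2\Phi$ is negative definite. Then the maximizer $y(t)$ over $\mathcal Y$ is Lipschitz, and for almost every $t$,*
$$
\partial_ty=(-\nabla_y^2\Phi)^{[J]}\,\partial_t\nabla_y\Phi\quad\text{at }(y(t),t).
$$

*Proof.* The Lipschitz property follows from (A.1). By Rademacher's theorem it suffices to consider an interior $t$ at which $y(\cdot)$ is differentiable. Put $J=J(y(t))$. For $k\notin J$, the function $y_k(\cdot)$ has an extremum at $t$, so its derivative is zero. For $k\in J$, continuity gives $\partial_{y_k}\Phi(y(t'),t')=0$ for all $t'$ near $t$. Differentiating these equations at $t$ gives the formula. ∎

*Proof of Lemma 2.1.* Fix $w$ and write $y=D_U(p-w)$. By Lemma A.1, the map $p\mapsto\nabla\chi(y)$ is Lipschitz, with divergence $-\operatorname{tr}[S_U(y)\nabla^2\chi(y)]$ almost everywhere. Since $\kappa$ vanishes on $\partial B$,
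$$
\int_B\nabla\kappa(p)'\nabla\chi(y)\,dp=\int_B\kappa(p)\operatorname{tr}[S_U(y)\nabla^2\chi(y)]\,dp .
$$
Both integrands are bounded uniformly in $w$. Integrate against $\nu$ and use independence. ∎

*Proof of Theorem 2.1.* i) The first term of $Q$ is linear, and $-\log\det$ is convex on positive definite matrices. Applying (2.3) with $\chi=V$ gives
$$
Q(V)=\mathbb E_\kappa\Big\{\operatorname{tr}\big[(\nabla^2U_J)^{-1}\nabla^2V_J\big]-\log\det(-\nabla^2V)_J\Big\}.
$$
Subtracting the same expression at $V=U$ gives (2.5). The matrix inside the trace is similar to a symmetric positive definite matrix, so each $a_j>0$ and each summand is nonnegative.

ii) The right side of (2.5) is zero exactly when all $a_j=1$ almost surely under $\mathbb E_\kappa$. By the same similarity, this is equivalent to
$$
\nabla^2V(Y)_J=\nabla^2U(Y)_J\quad\text{almost surely on }\{P\in B\}. \tag{A.2}
$$
For interior $Y$ the block is the whole matrix, so continuity gives equality on $\mathcal O$. If $V$ generates the data, then part i), applied to that model, shows that $V$ minimizes the same criterion $Q$.

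iii) Subtract an affine function from $V$ so that $\psi=V-U$ and $\nabla\psi$ vanish at $y^0$. Since $\nabla^2\psi=0$ along the curve, integrating twice shows that $\nabla\psi$ and $\psi$ vanish at $y^1(U)$. Thus $y^1(U)$ satisfies the Kuhn–Tucker conditions for $V$ at $\nabla V(y^0)+\Delta$, and both values in (2.2) are unchanged.

iv) For a nonempty open $G\subset\operatorname{int}\mathcal Y$, the set $\nabla U(G)$ is open. The event $\{P-W\in\nabla U(G),\ P\in B\}$ therefore has positive probability, and $Y\in G$ on it. ∎

### A.2 Proof of Theorem 2.2

Write $y_0=I-p'y$, $\lambda=F'(y_0)$ and $\gamma=-F''(y_0)$. Put $M=-\nabla^2U(y)+\gamma pp'$ and $R=M^{[J]}$. In this proof, derivatives in $p$ and $I$ are total derivatives along demand, with $w$ fixed. Lemma A.1 gives
$$
\partial_Iy=\gamma Rp,\qquad(\partial_{p_k}+y_k\partial_I)\,y=-\lambda Re_k ,
$$
where $e_k$ is the $k$th unit vector.

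Let $\varphi$ be continuous, with $H'=\varphi$ and $H_1'(t)=t\varphi(t)$, and let $\chi\in C^2(\mathcal Y)$. The chain rule and $I-y_0=p'y$ give
$$
\begin{aligned}
\varphi(y_0)\,\gamma\,p'Rp&=\varphi(y_0)-\partial_IH(y_0),\\
\varphi(y_0)\,\lambda\,p'Rp&=\Big(\sum_kp_k\partial_{p_k}+I\partial_I\Big)H(y_0)-\partial_IH_1(y_0),\\
-\lambda\operatorname{tr}[R\nabla^2\chi(y)]&=\sum_k\partial_{p_k}\{\partial_k\chi(y)\}+\partial_I\{y'\nabla\chi(y)-\chi(y)\}.
\end{aligned} \tag{A.3}
$$
Define $\kappa$ and $\mathbb E_\kappa$ as before, now on $B'$. Integration by parts expresses the $\mathbb E_\kappa$-mean of each right side as the mean of a function of the observables. The means of the three left sides are therefore the same in the two models.

*Step 1: the numéraire.* By the second line of (A.3), both models give the same measure $\mu$ defined by $\int\varphi\,d\mu=\mathbb E_\kappa[\varphi(Y_0)\lambda P'RP]$. Prices are positive, so $P'RP>0$ exactly when $J(Y)\neq\emptyset$. Hence $\mu$ has support $\mathcal T$.

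The first line then gives $(F''/F')\,d\mu=(\tilde F''/\tilde F')\,d\mu$. By continuity the two ratios agree on $\mathcal T$. As $\mathcal T$ is an interval, $\tilde F'=cF'$ and $\tilde F''=cF''$ there for some $c>0$. Divide $(\tilde F,\tilde U,\tilde W)$ by $c$, which does not affect demand. Then $\tilde\lambda=\lambda$ and $\tilde\gamma=\gamma$ on $\mathcal T$.

*Step 2: the other goods.* Take $\chi=U-\tilde U$. Then $\nabla^2\chi=\tilde M-M$ whenever $y_0\in\mathcal T$, and $R=\tilde R=0$ when $J=\emptyset$. The third line of (A.3) gives
$$
0=\mathbb E_\kappa\big[\lambda\operatorname{tr}\{(R-\tilde R)(\tilde M-M)\}\big]=\mathbb E_\kappa\Big[\lambda\sum_j\big(a_j+a_j^{-1}-2\big)\Big],
$$
where the $a_j>0$ are the eigenvalues of $M_J^{-1}\tilde M_J$. Hence $\tilde M_J=M_J$ almost surely under $\mathbb E_\kappa$, and the Hessians agree on $\mathcal O$.

*Step 3: full support.* Every interior $y$ is chosen at every $(p,I)\in B'$ by the taste $w=\lambda p-\nabla U(y)$, and demand is continuous in $(p,I,w)$. With full support, therefore, $\mathcal O=\mathcal Y$ and $\mathcal T=\{I-p'y:(p,I)\in B',\ y\in\mathcal Y\}$, which is an interval.

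After the rescaling in Step 1, $\nabla\tilde U-\nabla U$ is then a constant vector. The formula for $w$ shows that the tastes assigned to a given consumer by the two models differ by the opposite vector. Her two utility functions thus differ by a constant on $\mathcal T\times\mathcal Y$. ∎

### A.3 Proof of Lemma 3.1

**Lemma A.2.** *Let Assumptions 1 and 2 hold.*

*i) $\Pr(Y\in G,\ P\in B)\le C\sigma(G)$ for all Borel $G\subset\mathcal Y$. Under Assumption 3, also $\mathbb E[\kappa(P)1\{Y\in G\}]\ge c\,\sigma(G)$.*

*ii) If $\chi\in C^2(\mathcal Y)$ and $\int_{\mathcal Y}\nabla\chi=0$, then $\int|\nabla\chi|^2d\sigma\le C\int|(\nabla^2\chi)_J|^2d\sigma$.*

*Proof.* i) We may take $G$ inside one relatively open face, with free coordinates $J$. On that face, the map $y_J\mapsto\nabla_JU(y)$ is injective by strict concavity. Its absolute Jacobian determinant lies between $L^{-K}$ and $(KL)^K$.

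The event $Y\in G$ implies $P_J\in W_J+\nabla_JU(G)$. Conditioning on $W$ and using $\pi\le L$ on $B$ gives the upper bound. For a vertex the upper bound is trivial.

For the lower bound, consider all $x$ such that, for some $y\in G$:

- $x_J=\nabla_JU(y)$;
- $x_k-\partial_kU(y)\in[0,1]$ if $y_k=\underline y_k$;
- $x_k-\partial_kU(y)\in[-1,0]$ if $y_k=\bar y_k$.

By the Kuhn–Tucker conditions, $D_U(x)\in G$ for these $x$. They form a subset of $[-L-1,L+1]^K$, whose volume is at least $L^{-K}\sigma(G)$ by Fubini's theorem. Assumption 3 and $\pi\ge L^{-1}$ give the claim.

ii) We bound the integral over each face by induction on its codimension. For the interior, this is Poincaré's inequality.

Now take a proper face with free coordinates $J$, and an index $k$. Put $l=k$ if $k\notin J$, and otherwise choose any $l\notin J$. Consider the adjacent face with free coordinates $J\cup\{l\}$. The one-dimensional trace inequality in direction $l$ bounds the integral of $(\partial_k\chi)^2$ over the first face by $C$ times the integral of $(\partial_k\chi)^2+(\partial_l\partial_k\chi)^2$ over the second. The first term is controlled by induction. The second is part of the right side of the claim, because $k,l\in J\cup\{l\}$. ∎

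For $f=(\chi,g)$, define the random vector
$$
\Lambda f:=1\{P\in B\}\big((\nabla^2\chi(Y))_J,\ \nabla\chi(Y),\ g(P)\big),
$$
with the block padded by zeros. Lemma A.2 gives
$$
\mathbb E|\Lambda f|^2\le C\|f\|^2\qquad\text{for all }f\in\mathcal F. \tag{A.4}
$$

*Proof of Lemma 3.1.* The mean is zero by (2.3) and $\mathbb E[r(P)g(P)]=\int_Bg$. The variance is at most $\mathbb E[r^2\{\xi_U(\chi)+g\}^2]\le C\,\mathbb E|\Lambda f|^2$. Now apply (A.4). ∎

### A.4 Proof of Theorem 3.1

We begin with three lemmas.

**Lemma A.3.** *Let $U,V\in\mathcal U$ with $-\nabla^2U\succeq L^{-1}I_K$. Put $\psi=V-U$ and $e=\sup_y|\nabla\psi(y)-\nabla\psi(y^0)|$. Then*
$$
|y^1(V)-y^1(U)|\le Le,\qquad|\mathrm{WL}(V)-\mathrm{WL}(U)-\ell_{y^1(U)}(\psi)|\le Le^2 .
$$
*Also, $|\ell_z(\psi)-\ell_{z'}(\psi)|\le e|z-z'|$ for $z,z'\in\mathcal Y$.*

*Proof.* Subtract an affine function so that $\psi(y^0)=0$ and $\nabla\psi(y^0)=0$. Then $\ell_z(\psi)=-\psi(z)$, which gives the last claim, and (A.1) gives the first.

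With $x=\nabla U(y^0)+\Delta$, we have $\mathrm{WL}(V)-\mathrm{WL}(U)=v_U(x)-v_V(x)$. Optimality gives
$$
\psi(y^1(U))\le v_V(x)-v_U(x)\le\psi(y^1(V)).
$$
The two outer terms differ by at most $Le^2$. ∎

**Lemma A.4.** *Let $\omega(h)^2:=1+\int_h^1t^{1-K}dt$. For functions $v$ on $\mathcal Y$ and $0<h\le1$:*

*i) $\|A_hv-v\|_\infty\le Ch^j\|v\|_{(j)}$ for $j=s$ and $j=s+1$;*

*ii) $\|v\|_\infty\le C\big(h^{-K/2}\|v\|_{L^2}+h^s\|v\|_{(s)}\big)$, and likewise on $B$;*

*iii) if $v\in C^1$ and $\int_{\mathcal Y}v=0$, then $\|A_hv\|_\infty\le C\omega(h)\|\nabla v\|_{L^2}$.*

*Proof.* The kernel is bounded and $A_h$ reproduces polynomials of degree at most $s$, so Taylor's theorem gives i). A change of variables and the Cauchy–Schwarz inequality give $\|A_hv\|_\infty\le Ch^{-K/2}\|v\|_{L^2}$. Together with i), this proves ii).

For iii), Poincaré's inequality gives $|A_1v|\le C\|\nabla v\|_{L^2}$. Differentiating in $t$,
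$$
|\partial_tA_tv(y)|\le Ct^{-K}\int_{\mathcal Y}1\{|u-y|\le t\operatorname{diam}\mathcal Y\}\,|\nabla v(u)|\,du .
$$
Integrate over $t\in[h,1]$ and apply the Cauchy–Schwarz inequality in $u$. The squared $L^2$ norm of the resulting kernel is at most
$$
C\int_h^1\!\!\int_h^1(t_1t_2)^{-K}\min(t_1,t_2)^K\,dt_1dt_2\le C\int_h^1t^{1-K}dt .\qquad∎
$$

Put $N=d^K$. Then $\dim\mathcal F\le2N$, and $N\le Cn^{1/4}$ because $s\ge2K$.

**Lemma A.5.** *For a fixed bounded matrix function $\Gamma(y,p)$ and $j=1,2$,*
$$
\mathbb E\sup_{\|\delta\|,\|f\|\le1}\big|(\mathbb E_j-\mathbb E)[(\Lambda\delta)'\Gamma(Y,P)\Lambda f]\big|^2\le CN^3/n\le Cn^{-1/4}.
$$

*Proof.* Expansion in tensor Legendre polynomials shows that $\|q\|_\infty\le CN\|q\|_{L^2}$ for a polynomial $q$ of degree less than $d$ on a box. The normalization of $\chi$ gives $\|\nabla\chi\|_\infty\le C\|\nabla^2\chi\|_\infty$. Hence $|\Lambda f|\le CN\|f\|$.

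The vector $\Lambda f$ has fixed dimension, so an orthonormal basis $(f_i)$ of $\mathcal F$ satisfies $\sum_i|\Lambda f_i|^2\le CN^2$. By (A.4), $\sum_i\mathbb E|\Lambda f_i|^2\le CN$. Bounding the operator norm by the Frobenius norm, the left side is at most $Cn^{-1}\mathbb E(\sum_i|\Lambda f_i|^2)^2\le CN^3/n$. ∎

We also use simultaneous polynomial approximation. For a function $v$ on a box and $d>j$, there is a polynomial $q$ of degree less than $d$ such that
$$
\|v-q\|_{(i)}\le Cd^{\,i-j}\|v\|_{(j)}\qquad\text{for all }0\le i<j. \tag{A.5}
$$
This follows from Bagby, Bos and Levenberg (2002), after extending $v$ to a compactly supported function with comparable norm.

*Proof of i).* By Lemma 3.1,
$$
\mathbb E\,T(\theta)^2=\sum_i\mathbb E\{\mathbb E_1m(\theta;f_i)\}^2\le C_0\dim\mathcal F/n .
$$
By Markov's inequality, $\theta$ fails the first test with probability at most $\alpha/2$. Given the first half of the sample, $\hat f$ is fixed. By Chebyshev's inequality, $\theta$ fails the second test with probability at most $\alpha/2$. ∎

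*Proof of ii) and iii).* Since $|\mathrm{WL}|\le|\Delta|\max_{\mathcal Y}|y|$, it suffices to consider large $n$. Fix $\beta>0$. By Markov's inequality and Lemmas 3.1 and A.5, there is an event of probability at least $1-\beta$ on which the following hold.

- (a) $T(\theta)\le Cn^{-3/8}$ and $|\mathbb E_2m(\theta;\hat f)|\le Cn^{-1/2}\|\hat f\|$.
- (b) In both halves, the sample means of the four bilinear forms $(\Lambda\delta)'\Lambda f$, $\ \rho g$, $\ \kappa\operatorname{tr}[(\nabla^2\psi)_J(\nabla^2\chi)_J]$ and $b_\theta(\delta,f)$ on $\mathcal F\times\mathcal F$ are within $Cn^{-1/8}$ of their expectations in operator norm.

We work on this event. By (b) and (A.4), $\mathbb E_j|\Lambda f|^2\le C\|f\|^2$.

Let $\mathcal N=\{\tilde\theta\in\Theta:T(\tilde\theta)\le C_1n^{-3/8}\}$, with $C_1$ large enough that $\mathcal N$ contains $\theta$, $\bar\theta$ and $CS(1-\alpha)$. All bounds below are uniform over $\tilde\theta\in\mathcal N$.

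Write $\psi=\tilde U-U$ and $\rho=\tilde r-r$. Apply (A.5) and subtract an affine function from the first approximant. This gives $\delta_d=(\psi_d,\rho_d)\in\mathcal F$ with
$$
\|\nabla^2(\psi-\psi_d)\|_\infty+\|\rho-\rho_d\|_\infty\le Cd^{-s}\le Cn^{-1/2}. \tag{A.6}
$$
Since $S_{\tilde U}-S_U=S_{\tilde U}\nabla^2\psi\,S_U$, we have the exact identity
$$
m(\tilde\theta;f)-m(\theta;f)=\tilde r\kappa\operatorname{tr}[S_{\tilde U}\nabla^2\psi\,S_U\nabla^2\chi]+\rho\{\xi_U(\chi)+g\}. \tag{A.7}
$$
Replacing $(\psi,\rho)$ by $\delta_d$ on the right, with $\tilde r$ and $S_{\tilde U}$ unchanged, alters it by at most $Cn^{-1/2}|\Lambda f|$.

*Step 1: what the first test implies.* The $\mathbb E_1$-mean of (A.7) is at most $Cn^{-3/8}\|f\|$ in absolute value. Take $f=(0,\rho_d)$. By (b), $\mathbb E_1\rho_d^2\ge c\|\rho_d\|_{L^2}^2$, and so $\|\rho_d\|_{L^2}\le Cn^{-3/8}$.

Next take $f=(\psi_d,0)$, and write $\|\psi_d\|$ for its norm. For any symmetric matrix $\Psi$,
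$$
\operatorname{tr}[S_{\tilde U}\Psi S_U\Psi]=|S_{\tilde U}^{1/2}\Psi S_U^{1/2}|^2\ge c|\Psi_J|^2 .
$$
Also, $|\mathbb E_1\rho_d\,\xi_U(\psi_d)|\le Cn^{-3/8}\|\psi_d\|$. Using (b) to pass to expectations, we obtain
$$
\mathbb E\big[\kappa|(\nabla^2\psi_d)_J|^2\big]\le Cn^{-3/8}\|\psi_d\|+Cn^{-1/8}\|\psi_d\|^2. \tag{A.8}
$$

*Step 2: proof of ii).* Since $\|\psi_d\|\le C$, (A.6) and (A.8) show that $\mathbb E[\kappa|(\nabla^2\psi)_J|^2]\le Cn^{-1/8}$ on $\mathcal N$. This expectation is a continuous function of $\tilde\theta$ on the compact set $\Theta$. Where it vanishes, (A.2) holds for $\tilde U$, so $\mathrm{WL}(\tilde U)=\mathrm{WL}(U)$ by Theorem 2.1. The function $\mathrm{WL}$ is continuous by Lemma A.3. Compactness therefore bounds $\sup_{\mathcal N}|\mathrm{WL}(\tilde U)-\mathrm{WL}(U)|$ by a deterministic sequence tending to zero. Since $\beta$ is arbitrary, ii) follows.

*Step 3: preliminary rates.* From now on, impose Assumption 3. By Lemma A.2, the left side of (A.8) is at least $c\|\psi_d\|^2$. Hence $\|\delta_d\|\le Cn^{-3/8}$, and by (A.6) the same bound holds for the $L^2$ norms of $\nabla^2\psi$ and $\rho$.

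Apply Lemma A.4-ii) to these functions and optimize over the bandwidth. Since $2s/(2s+K)\ge4/5$, we get
$$
\|\delta_d\|\le Cn^{-3/8},\qquad\|\nabla^2\psi\|_\infty+\|\rho\|_\infty\le Cn^{-3/10}. \tag{A.9}
$$

*Step 4: the size of $\hat f$.* The form $\mathbb Eb_\theta$ is block triangular with respect to the two components of $\mathcal F$. Its diagonal blocks are $\mathbb E_\kappa\operatorname{tr}[S_U\nabla^2\psi\,S_U\nabla^2\chi]$ and $\mathbb E[\rho g]$. They are symmetric, with eigenvalues at least $c$ by Lemma A.2 and $\pi\ge L^{-1}$. The off-diagonal block is bounded by (A.4). Thus $\mathbb Eb_\theta$ has a uniformly bounded inverse.

By (A.9) at $\bar\theta$, we have $|b_{\bar\theta}(\delta,f)-b_\theta(\delta,f)|\le Cn^{-3/10}|\Lambda\delta||\Lambda f|$. Together with (b), this puts $\mathbb E_1b_{\bar\theta}$ within $Cn^{-1/8}$ of both $\mathbb Eb_\theta$ and $\mathbb E_2b_\theta$. In particular, the system (3.2) has a uniformly bounded inverse.

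The functional $\hat\ell$ vanishes on affine functions, so Lemma A.4-iii) gives $|\hat\ell(\chi)|\le C\omega(h)\|\nabla^2\chi\|_{L^2(\mathcal Y)}$ for every $\chi\in C^2(\mathcal Y)$. It follows that $\|\hat f\|\le C\omega(h)$. For $h=n^{-1/(2s+K)}$, direct calculation gives
$$
\omega(h)n^{-1/2}+h^{s+1}\le C\tau_n .
$$

*Step 5: the second test measures welfare.* Apply Lemma A.3 and (A.9) to both $\tilde U$ and $\bar U$. This gives
$$
\mathrm{WL}(\tilde U)-\mathrm{WL}(U)=\ell_{y^1(\bar U)}(\psi)+O(n^{-3/5}).
$$
By Lemma A.4-i), replacing $\ell_{y^1(\bar U)}$ by $\hat\ell$ costs $O(h^{s+1})$. By (A.6), replacing $\psi$ by $\psi_d$ then costs $O(\omega(h)n^{-1/2})$. By (3.2), Step 4 and (A.9),
$$
\hat\ell(\psi_d)=\mathbb E_1b_{\bar\theta}(\delta_d,\hat f)=\mathbb E_2b_\theta(\delta_d,\hat f)+O\big(n^{-1/8}n^{-3/8}\|\hat f\|\big).
$$
Finally, $|\tilde rS_{\tilde U}-rS_U|\le Cn^{-3/10}$ by (A.9). Hence (A.6), (A.7) and (A.9) give
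$$
|m(\tilde\theta;\hat f)-m(\theta;\hat f)-b_\theta(\delta_d,\hat f)|\le C(n^{-3/5}+n^{-1/2})|\Lambda\hat f| .
$$
Collecting terms, uniformly on $\mathcal N$,
$$
\mathrm{WL}(\tilde U)-\mathrm{WL}(U)=\mathbb E_2m(\tilde\theta;\hat f)-\mathbb E_2m(\theta;\hat f)+O(\tau_n). \tag{A.10}
$$
For $\tilde\theta\in CS(1-\alpha)$, both averages are $O(n^{-1/2}\|\hat f\|)=O(\tau_n)$, by (3.3) and (a). Outside Step 2, the constants depend on $\theta$ and $\nu$ only through $\Theta$ and $c_0$. This proves iii). ∎

### A.5 Proof of Theorem 3.2

Put $y^1=y^1(U_0)$. Because $y^0$ is interior and $\Delta\ne0$, we have $y^1\neq y^0$. Choose an open ball $\Omega$ centered at $y^0$, of radius $h_0\le1$, whose closure lies in $\operatorname{int}\mathcal Y\setminus\{y^1\}$.

Let $\zeta$ be smooth, with compact support in the open unit ball, and let $\zeta(u)=(y^1-y^0)'u$ for $|u|\le1/2$. Put $\zeta_h(y)=h\zeta((y-y^0)/h)$. For $h\le h_0$,
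$$
\|\zeta_h\|_{(s+2)}\le Ch^{-s-1},\qquad\|\nabla\zeta_h\|_\infty\le C,\qquad\int|\nabla^2\zeta_h|^2=Ch^{K-2}.
$$
For small $\varepsilon>0$ and large $n$, define
$$
\psi=\begin{cases}\varepsilon n^{-1/2}\zeta_{h_0},&K=1,\\[2pt] \varepsilon(nj_n)^{-1/2}\sum_{j=1}^{j_n}\zeta_{2^{-j}h_0},\quad j_n=\big\lfloor\frac{\log_2n}{2s+2}\big\rfloor,&K=2,\\[2pt] \varepsilon h^{s+1}\zeta_h,\quad h=n^{-1/(2s+K)},&K\ge3.\end{cases}
$$
For $K=2$, the Hessians of the summands are supported on annuli with disjoint interiors. In all three cases, therefore,
$$
\|\psi\|_{(s+2)}\le C\varepsilon,\qquad\int|\nabla^2\psi|^2\le C\varepsilon^2/n .
$$
In particular, $U_1=U_0+\psi$ satisfies $(U_1,r)\in\Theta$.

Next, $\psi(y^0)=\psi(y^1)=0$ and $\nabla\psi(y^0)=t_n(y^1-y^0)$, where $t_n$ is of exact order $\varepsilon\tau_n$. Also $\|\nabla\psi\|_\infty\le Ct_n$. Lemma A.3 gives, for large $n$,
$$
\mathrm{WL}(U_1)-\mathrm{WL}(U_0)=t_n|y^1-y^0|^2+O(t_n^2)\ge c\varepsilon\tau_n .
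$$

It remains to compare the two distributions of the data. At points outside $\Omega$, the Kuhn–Tucker conditions for $U_0$ and $U_1$ coincide, so the conditional distributions of $Y$ given $P=p$ agree there. On $\Omega$, the conditional density under $U_i$ is
$$
\phi_K(p-\nabla U_i(y))\det(-\nabla^2U_i(y)),
$$
where $\phi_K$ is the standard normal density. The density under $U_0$ is bounded below on $\Omega\times B$, and the two densities differ by at most $C(|\nabla\psi|+|\nabla^2\psi|)$. By Poincaré's inequality, the chi-square divergence for one observation is at most $C\varepsilon^2/n$.

The total variation distance between the two distributions of the whole sample is therefore at most $(e^{2C\varepsilon^2}-1)^{1/2}$. This is below $\beta$ for small $\varepsilon$. Under $U_0$, a valid interval thus contains $\mathrm{WL}(U_0)$ with probability at least $1-\alpha$, and contains $\mathrm{WL}(U_1)$ with probability at least $1-\alpha-\beta$. It contains both with probability at least $1-2\alpha-\beta$. ∎

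## References

Allen, R. and J. Rehbeck (2019). Identification with additively separable heterogeneity. *Econometrica* 87.

Bagby, T., L. Bos, and N. Levenberg (2002). Multivariate simultaneous approximation. *Constructive Approximation* 18.

Berry, S. T. and P. A. Haile (2018). Identification of nonparametric simultaneous equations models with a residual index structure. *Econometrica* 86.

Brown, D. J. and C. Calsamiglia (2007). The nonparametric approach to applied welfare analysis. *Economic Theory* 31.

Brown, D. J. and R. L. Matzkin (1998). Estimation of nonparametric functions in simultaneous equations models, with an application to consumer demand. Cowles Foundation Discussion Paper 1175.

Chen, S. (2002). Rank estimation of transformation models. *Econometrica* 70.

Chernozhukov, V., A. Galichon, M. Henry, and B. Pass (2021). Identification of hedonic equilibrium and nonseparable simultaneous equations. *Journal of Political Economy* 129.

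Dette, H., S. Hoderlein, and N. Neumeyer (2016). Testing multivariate economic restrictions using quantiles: The example of Slutsky negative semidefiniteness. *Journal of Econometrics* 191.

Donaldson, S. K. (2002). Scalar curvature and stability of toric varieties. *Journal of Differential Geometry* 62.

Feng, J. and S. Lee (2024). Individual welfare analysis: Random quasilinear utility, independence, and confidence bounds. arXiv:2304.01921, version of November 2024.

Hausman, J. A. and W. K. Newey (2016). Individual heterogeneity and average welfare. *Econometrica* 84.

Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* 64.

Hütter, J.-C. and P. Rigollet (2021). Minimax estimation of smooth optimal transport maps. *Annals of Statistics* 49.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* 6.

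Lee, L.-F. and M. M. Pitt (1986). Microeconometric demand systems with binding nonnegativity constraints: The dual approach. *Econometrica* 54.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Maes, S. and R. Malhotra (2024). Beyond the mean: Testing consumer rationality through higher moments of demand. Working paper.

Manole, T., S. Balakrishnan, J. Niles-Weed, and L. Wasserman (2023). Central limit theorems for smooth optimal transport maps. arXiv:2312.12407.

Matzkin, R. L. (2008). Identification in nonparametric simultaneous equations models. *Econometrica* 76.

Matzkin, R. L. (2015). Estimation of nonparametric models with simultaneity. *Econometrica* 83.

Shen, X. (1997). On methods of sieves and penalization. *Annals of Statistics* 25.

Stoker, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica* 54.

Wales, T. J. and A. D. Woodland (1983). Estimation of consumer demand systems with binding non-negativity constraints. *Journal of Econometrics* 21.
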